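\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pew}{\preceq_{\mathrm{ew}}}
\DeclareMathOperator{\var}{Var}

\title[Models with consistent Sobol indices]{A characterization of the models whose Sobol indices are consistent with stochastic ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cousin, Janon, Maume-Deschamps and Niang proved that, in suitable additive or multiplicative models, making one input larger and more dispersed raises its total Sobol index and lowers all the others. We characterize the non degenerate models with three or more inputs that have this property. They have the form $a(x_i)+b(x_i)G(x^{-i})$, and laws with three atoms decide which models of this form qualify. When $b$ is non decreasing, the criterion is an explicit condition on increments. For a class containing the increasing log-convex products, we also show that the excess wealth order and ordered means suffice.
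\end{abstract}

\maketitle

\section*{Introduction}

Sobol indices share the variance of a model output $Y=f(X_1,\dots,X_k)$ among its independent inputs. The laws of these inputs are seldom known exactly, so it matters how the indices respond when one law is changed. If $X_i^*$ is replaced by a more uncertain variable $X_i$, one expects the total indices to satisfy
\begin{equation}\label{eq:cons}
S_{T_i}^*\le S_{T_i}\qquad\text{and}\qquad S_{T_j}^*\ge S_{T_j}\quad\text{for all } j\ne i .
\end{equation}
Cousin, Janon, Maume-Deschamps and Niang \cite[Theorem 2.3]{CJMN} proved \eqref{eq:cons} for products $f=K+\prod_j g_j(x_j)$. They assume that $\log g_i$ is non decreasing and convex, or non increasing and concave, and that $X_i^*$ is smaller than $X_i$ in both the dispersive and the usual stochastic order. They have a similar result for sums, and they suggest in their conclusion that more general functions should behave in the same way. We know of no later work that determines which ones do. Hart and Gremaud \cite{HG} compute derivatives of the indices with respect to the input densities, and Kozlova et al.\ \cite{Koz} measure how the indices vary from one region of the inputs to another. In \cite{ANSS,BDDS}, stochastic orders serve to compare two inputs of one fixed model.

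We replace the sufficient condition of \cite{CJMN} by a necessary and sufficient one. Suppose that $f$ is continuous in $x_i$, depends on at least two other inputs, and is not made constant by any value of $x_i$. If \eqref{eq:cons} holds for all laws ordered as above, then
\begin{equation}\label{eq:form}
f=a(x_i)+b(x_i)\,G(x^{-i}),\qquad b>0
\end{equation}
(Theorem \ref{th:rigid}). Conversely, whether such a model satisfies \eqref{eq:cons} is decided by laws with three atoms, and two atoms are not enough in general. Under a side condition, which holds when $b$ is non decreasing and for the products of \cite{CJMN}, the criterion is explicit. Writing $u_c=a+cb$, it says that
\[
x\longmapsto \frac{|u_c(x+h)-u_c(x)|}{b(x)}
\]
is non decreasing for every real $h$ and every $c$ in the convex hull of the range of $G$ (Theorem \ref{th:crit}). This contains the theorem of \cite{CJMN}, proves that its hypothesis on $g_i$ is necessary, and covers many models that are neither sums nor products. If \eqref{eq:cons} is required for every $i$, only sums and products remain (Theorem \ref{th:all}). The form \eqref{eq:form} is known in decision theory as utility independence, and this last deduction uses an argument of Keeney \cite{Keeney}.

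We also weaken the hypothesis on the laws. For a class which includes the products with $\log g_i$ non decreasing and convex, the dispersive order can be replaced by the excess wealth order, and the stochastic order by $\E X_i^*\le\E X_i$ (Theorem \ref{th:ew}).

Throughout, $I$ is an open interval and $\|W\|_\nu=(\E|W|^\nu)^{1/\nu}$. The superscript $-i$ deletes the $i$-th coordinate of a vector, and starred quantities are computed with $X_i^*$ in place of $X_i$. Statement numbers from \cite{CJMN} are those of the 2014 arXiv version.

Section \ref{sec:var} studies a normalized variance in one dimension. Section \ref{sec:sobol} contains the results on Sobol indices. Section \ref{sec:ex} applies them to some examples, and Section \ref{sec:concl} lists what remains open.

\section{Stochastic orders and normalized variances}\label{sec:var}

\subsection{The orders}
We refer to \cite{SS} for background. Let $X^*$ and $X$ take values in $I$, with quantile functions $Q^*$ and $Q$. Put $\delta=Q-Q^*$ and, when the means are finite,
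\[
\bar\delta(p)=\frac1{1-p}\int_p^1\delta(q)\,dq,\qquad 0\le p<1 .
\]

\begin{defi}
We write $X^*\preceq X$ if $X^*\le_{\rm st}X$ and $X^*\le_{\rm disp}X$, that is, if $\delta$ is non negative and non decreasing. We write $X^*\pew X$ if the means are finite, $\E X^*\le \E X$ and $X^*\le_{\rm ew}X$, that is, if $\bar\delta(0)\ge0$ and $\bar\delta\ge\delta$ on $(0,1)$.
\end{defi}

The last description comes from the identity $\int_{Q(p)}^\infty\P(X>x)\,dx=\int_p^1(Q(q)-Q(p))\,dq$. Since $\bar\delta'=(\bar\delta-\delta)/(1-p)$ almost everywhere, $\bar\delta$ is non decreasing when $X^*\pew X$. For variables with finite means, $\preceq$ implies $\pew$. So does the hypothesis of \cite[Theorem 2.1]{CJMN}, namely $X^*\le_{\rm ew}X$ with finite left end points $\ell_*\le\ell$, because then $\bar\delta(0)\ge\delta(0+)=\ell-\ell_*$.

\subsection{Normalized variances and the dispersive order}
Let $u$ and $b>0$ be continuous functions on $I$, and let $\nu\in\{1,2\}$. We study
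\begin{equation}\label{eq:R}
R_\nu(X)=\frac{\var u(X)}{\|b(X)\|_\nu^2},
\end{equation}
for variables such that $u(X)$ and $b(X)$ are square integrable. We call $R_\nu$ \emph{monotone} if $X^*\preceq X$ implies $R_\nu(X^*)\le R_\nu(X)$. The first result applies the classical reduction of moment problems to laws with few atoms (see \cite{Winkler}).

\begin{prop}\label{prop:three}
If $R_\nu(X^*)\le R_\nu(X)$ for all $X^*\preceq X$ taking at most three values each, then $R_\nu$ is monotone.
\end{prop}

\begin{proof}
Suppose that $X^*\preceq X$ and $R_\nu(X^*)>R_\nu(X)$. Put $m=\E u(X)$, $m^*=\E u(X^*)$, $\kappa=\|b(X^*)\|_\nu/\|b(X)\|_\nu$ and
\[
\psi=\kappa^2(u(Q)-m)^2-(u(Q^*)-m^*)^2 .
\]
Lebesgue measure on $(0,1)$ is a probability $\pi$ such that
\[
\int u(Q^*)\,d\pi=m^*,\qquad \int\big(b(Q^*)^\nu-\kappa^\nu b(Q)^\nu\big)\,d\pi=0,\qquad \int\psi\,d\pi<0 .
\]
The mean of an integrable random vector lies in the convex hull of its range, so some finitely supported $\pi$ has the same properties. The probabilities on its support that satisfy the two equalities form a polytope, whose vertices have at most three atoms. As $\int\psi\,d\pi$ is minimal at a vertex, we may take $\pi$ with at most three atoms. Under $\pi$, the variables $Q^*$ and $Q$ are still ordered by $\preceq$, the ratio of norms is still $\kappa$, and
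\[
\kappa^2\var_\pi u(Q)\le\kappa^2\int(u(Q)-m)^2d\pi<\var_\pi u(Q^*).
\]
This contradicts the hypothesis.
\end{proof}

To get an explicit criterion, we introduce two conditions on the pair $(u,b)$.
\begin{itemize}
\item[(H)] For every $h\in\R$, the function $x\mapsto|u(x+h)-u(x)|/b(x)$ is non decreasing on $I\cap(I-h)$.
\item[(M)] For every $y\in I$, the function $x\mapsto|u(x)-u(y)|/b(x)$ is non increasing on $I\cap(-\infty,y]$.
\end{itemize}

\begin{lemma}\label{lem:H}
Assume {\rm(H)}. Then $u$ is monotone and, for every $y\in I$, the function $x\mapsto|u(x)-u(y)|/b(x)$ is non decreasing on $I\cap[y,\infty)$. If moreover $b$ is non decreasing, then {\rm(M)} holds.
\end{lemma}

\begin{proof}
Suppose that $u$ is not monotone. Up to a change of sign, there are $x_1<x_2<x_3$ such that $u(x_2)=\max_{[x_1,x_3]}u>u(x_1)$. Take $h=(x_2-x_1)/n<x_3-x_2$, with $n$ an integer. The function $u(\cdot+h)-u$ is non negative at $x_2-h$ and non positive at $x_2$. It vanishes at some point of $[x_2-h,x_2]$ and, by (H), at all smaller points. Hence $u(x_1)=u(x_1+h)=\dots=u(x_2)$, a contradiction.

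For $y\le x\le x'$ and $h=y-x$, we have $y\le x'+h\le x'$, so
\[
\frac{|u(y)-u(x)|}{b(x)}\le\frac{|u(x'+h)-u(x')|}{b(x')}\le\frac{|u(y)-u(x')|}{b(x')} .
\]
The last assertion follows from the monotonicity of $u$.
\end{proof}

\begin{prop}\label{prop:two}
If $R_\nu$ is monotone, then {\rm(H)} holds. If {\rm(H)} and {\rm(M)} hold, then $R_1$ and $R_2$ are monotone.
\end{prop}

\begin{proof}
Let $\xi$ be a Bernoulli variable with parameter $\eps$. The variables $x+h\xi$ increase with $x$ for $\preceq$, and $R_\nu(x+h\xi)/\eps\to(u(x+h)-u(x))^2/b(x)^2$ as $\eps\to0$. This proves the first assertion.

Now assume (H) and (M), and let $X^*\preceq X$. On $(0,1)$, put
\[
U=u(Q^*),\qquad W=b(Q^*)^\nu,\qquad r=b(Q)/b(Q^*).
\]
For an interval $J\subset(0,1)$, put
\[
D(J)=\iint_{p,q\in J,\ p<q}(U(q)-U(p))^2\,dp\,dq,\qquad N(J)=\int_JW .
\]
Then $D((0,1))=\var u(X^*)$. Let $\rho=D((0,1))/N((0,1))$.

\emph{Step 1. For every interval $J$, $D(J)\le\rho N(J)$.}
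For $p<q$, we have
\[
\frac{(U(q)-U(p))^2}{W(q)}=\Big(\frac{|U(q)-U(p)|}{b(Q^*(q))}\Big)^{\nu}|U(q)-U(p)|^{2-\nu},
\]
which is non decreasing in $q$ by Lemma \ref{lem:H}. In the same way, (M) shows that $(U(q)-U(p))^2/W(p)$ is non increasing in $p$. Let $J$ have end points $s<t$. The ratio $D(J)/N(J)$ is the average over $(s,t)$, with weight $W$, of the non decreasing function
\[
q\longmapsto W(q)^{-1}\int_s^q(U(q)-U(p))^2\,dp .
\]
It is therefore at most $D((s,1))/N((s,1))$. This is in turn the average over $(s,1)$, with weight $W$, of the non increasing function
\[
p\longmapsto W(p)^{-1}\int_p^1(U(q)-U(p))^2\,dq ,
\]
so it is at most $\rho$.

\emph{Step 2. Growth of the increments.}
Take $p,q\in(0,1)$ in either order and let $h=Q^*(q)-Q^*(p)$. Since $\delta$ is non decreasing, $Q(p)+h$ lies between $Q(p)$ and $Q(q)$. Using the monotonicity of $u$, and then (H) with $Q(p)\ge Q^*(p)$, we get
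\begin{equation}\label{eq:incr}
|u(Q(q))-u(Q(p))|\ge|u(Q(p)+h)-u(Q(p))|\ge r(p)\,|U(q)-U(p)| .
\end{equation}
If $p\le t\le q$, we apply this to the pairs $(t,p)$ and $(t,q)$ and add. As $u$ is monotone, this yields
\begin{equation}\label{eq:sup}
|u(Q(q))-u(Q(p))|\ge\bar r(p,q)\,|U(q)-U(p)|,\qquad \bar r(p,q)=\sup_{[p,q]}r .
\end{equation}

\emph{Step 3. Level sets.}
Fix $\lambda>0$. A pair $p<q$ satisfies $\bar r(p,q)^2\le\lambda$ exactly when $p$ and $q$ lie in the same connected component of $\{r^2\le\lambda\}$. At most countably many components $J_n$ have more than one point. Thus $\bar r$ is measurable, and Step 1 gives
\[
\iint_{p<q,\ \bar r^2>\lambda}(U(q)-U(p))^2\,dp\,dq=\rho\int_0^1W-\sum_nD(J_n)\ge\rho\int_{\{r^2>\lambda\}}W .
\]
We integrate over $\lambda$, and use \eqref{eq:sup} and Jensen's inequality:
\[
\var u(X)\ge\var u(X^*)\,\frac{\int r^2W}{\int W}\ge\var u(X^*)\Big(\frac{\int r^\nu W}{\int W}\Big)^{2/\nu}.
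\]
The last factor equals $\|b(X)\|_\nu^2/\|b(X^*)\|_\nu^2$.
\end{proof}

By \eqref{eq:incr}, condition (H) alone gives $R_\nu(X^*)\le R_\nu(X)$ when $X^*\preceq X$ take at most two values each. The next example therefore shows that (M) cannot be omitted, and that the number three in Proposition \ref{prop:three} is optimal.

\begin{ex}\label{ex:three}
On $I=\R$, let $b(x)=e^{-x_+}$ and $u(x)=x+x_+-\sin x_+$, where $x_+=\max(x,0)$. Then $u'(x)=2-\cos x_+$ is $1$-Lipschitz, is at least $1$, and equals $1$ for $x\le0$. So $d_h=|u(\cdot+h)-u|$ satisfies $d_h'\ge0$ on $(-\infty,0)$ and $d_h'+d_h\ge0$ everywhere. This is (H).

Let $X^*$ equal $-\pi$ with probability $n^{-3}$, and otherwise $2\pi n+\pi/2$ or $2\pi n+3\pi/2$ with equal probabilities. Let $X=X^*+\pi$. As $n\to\infty$, both $\E b(X^*)^\nu$ and $\E b(X)^\nu$ are equivalent to $n^{-3}$, whereas $\var u(X^*)\to(\pi+1)^2$ and $\var u(X)\to(\pi-1)^2$. Hence $R_\nu$ is not monotone.
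\end{ex}

\subsection{Normalized variances and the excess wealth order}
We need one more condition.
\begin{itemize}
\item[(C)] $b=\theta\circ u$, where $\theta$ is concave on an open interval containing $u(I)$.
\end{itemize}

\begin{prop}\label{prop:ew}
Assume {\rm(H)} and {\rm(C)}, with $b$ non decreasing. If $X^*\pew X$, then $R_\nu(X^*)\le R_\nu(X)$ for $\nu=1,2$.
\end{prop}

\begin{proof}
We may assume that $u$ is not constant and, changing its sign if needed, that it is non decreasing. By (H), $u(\cdot+h)-u$ is non decreasing for $h>0$, so $u$ is convex. Primes denote right derivatives. We have $b'=\theta'(u)u'$. Also $\theta'(u)\ge0$, because $\theta$ is non decreasing on the interval $u(I)$, which has no maximum.

Suppose first that $Q$ and $Q^*$ take values in a compact subset of $I$. For $s\in[0,1]$, consider the non decreasing function $Q_s=Q^*+s\delta$ as a random variable on $(0,1)$. Put $m=\E u(Q_s)$, $\kappa=\var u(Q_s)/\E b(Q_s)^\nu$, and
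\[
\chi=(u-m)u'-\kappa b^{\nu-1}b'=u'b^{\nu-1}\Big[\frac{u-m}{b^{\nu-1}}-\kappa\,\theta'(u)\Big],\qquad \chi_s=\chi\circ Q_s .
\]
Since $u$ and $b$ are locally Lipschitz, $s\mapsto R_\nu(Q_s)$ is Lipschitz. By Fubini's theorem, for almost every $s$,
\begin{equation}\label{eq:deriv}
\frac{d}{ds}R_\nu(Q_s)=\frac{2}{\|b(Q_s)\|_\nu^2}\int_0^1\chi_s\,\delta .
\end{equation}
The right derivative of $t\mapsto R_\nu(Q_s+t)$ at $0$ is given by the same formula with $1$ in place of $\delta$. Lemma \ref{lem:H} and Proposition \ref{prop:two} thus give $\int\chi_s\ge0$.

We have $\chi\le0$ on $\{u\le m\}$. Since $m\in u(I)$, Lemma \ref{lem:H} and the concavity of $\theta$ show that the bracket is non decreasing on $\{u>m\}$. Therefore the positive part of $\chi_s$ is non decreasing. If $\chi_s\le0$ everywhere, then $\chi_s=0$ almost everywhere and \eqref{eq:deriv} vanishes. Otherwise let $p_0=\inf\{\chi_s>0\}<1$ and $\gamma=\bar\delta(p_0)\ge0$. On $(0,p_0)$ we have $\chi_s\le0$ and $\delta\le\bar\delta\le\gamma$, so $\chi_s(\delta-\gamma)\ge0$. For $\lambda>0$, the set $\{\chi_s>\lambda\}$ is empty or is an interval with end points $p_\lambda\ge p_0$ and $1$. As $\bar\delta(p_\lambda)\ge\gamma$,
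\[
\int_{p_0}^1\chi_s(\delta-\gamma)=\int_0^\infty\Big(\int_{\{\chi_s>\lambda\}}(\delta-\gamma)\Big)d\lambda\ge0 .
\]
Hence $\int\chi_s\delta\ge\gamma\int\chi_s\ge0$, and $R_\nu(Q_0)\le R_\nu(Q_1)$.

In the general case, restrict $Q$ and $Q^*$ to $(\eps,1)$, equipped with the uniform law, and replace each of them on $(1-\eps,1)$ by its mean over that interval. The new variables have compact range in $I$. They are still ordered by $\pew$, because $\bar\delta$ is unchanged on $[\eps,1-\eps]$ and coincides with the new $\delta$ afterwards. Let $q_\eps$ be the mean of $Q$ over $(1-\eps,1)$, with $\eps<1/2$. By Jensen's inequality,
\[
u(Q(1/2))\le u(q_\eps)\le\frac1\eps\int_{1-\eps}^1u(Q),
\]
so $\eps\,u(q_\eps)^2\to0$ by the Cauchy--Schwarz inequality. By (C), $b$ is bounded above by an affine function of $u$, so $\eps\,b(q_\eps)^2\to0$ too. The same holds for $Q^*$. All the moments in \eqref{eq:R} therefore converge as $\eps\to0$, which ends the proof.
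\end{proof}

\begin{ex}\label{ex:ew}
The assumption that $b$ is non decreasing cannot be dropped. The pair $u=b=e^{-x}$ satisfies (H), (M) and (C). Let $X^*$ be uniform on $\{0,L\}$, and let $X$ equal $0$ with probability $3/4$ and $2L$ otherwise. Then $X^*\pew X$, but $R_1(X^*)\to1$ and $R_1(X)\to1/3$ as $L\to\infty$.
\end{ex}

\section{Consequences for Sobol indices}\label{sec:sobol}

\subsection{Sobol indices and consistency}
Fix $i$ and write $Z=X^{-i}$. This vector takes values in a product $E=\prod_{j\ne i}E_j$ of Borel subsets of $\R$. A \emph{model} is a Borel function $f:I\times E\to\R$ that is continuous in its first variable. The inputs are independent, and the indices of $Y=f(X_i,Z)$ are (see \cite{Sobol})
\[
S_j=\frac{\var\E(Y\mid X_j)}{\var Y},\qquad S_{T_j}=\frac{\E\var(Y\mid X^{-j})}{\var Y}.
\]
We only consider laws for which $Y$ and $Y^*=f(X_i^*,Z)$ have finite, positive variances.

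\begin{defi}
The model is \emph{consistent} (in $x_i$) if \eqref{eq:cons} holds for all $X_i^*\preceq X_i$ and all product laws of $Z$.
\end{defi}

\begin{remark}
Our necessary conditions are obtained from finitely supported laws, some of them constant. If $f$ is continuous on an open box, it is enough to assume \eqref{eq:cons} for compactly supported laws with densities. Indeed, adding $\eta p$ to the quantile function of each finitely supported input produces such laws and does not change $\delta$, and the indices converge as $\eta\downarrow0$.
\end{remark}

\subsection{The form of a consistent model}

\begin{theorem}\label{th:rigid}
Assume that $f$ depends on at least two of the variables $z_j$, and that $f(x,\cdot)$ is constant for no $x\in I$. If $f$ is consistent, then $f(x,z)=a(x)+b(x)G(z)$, where $a$ and $b$ are continuous, $b>0$, and $G$ is Borel and non constant.
\end{theorem}

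\begin{proof}
Let $\Phi(z)=f(\cdot,z)$, an element of the vector space of continuous functions on $I$. We shall show that $\Phi(E)$ lies on an affine line. An \emph{edge} is a pair $\{z,z'\}\subset E$ of points that differ in exactly one coordinate, called its direction. Its \emph{increment}, defined up to sign, is $w=\Phi(z')-\Phi(z)$. The edge is \emph{active} if $w\not\equiv0$.

\emph{Step 1. An increment does not change sign on $I$.}
Otherwise there are $x_0<x_1$ with $w(x_0)=0$ and $w\ne0$ on $(x_0,x_1]$. Take $h\in(0,x_1-x_0)$ with $x_1+h\in I$. Let $Z$ be uniform on the edge, and let $X_i^*=x_0+h\xi$ and $X_i=x_1+h\xi$, where $\xi$ is Bernoulli with parameter $\eps$. Then
\[
\var\E(Y^*\mid Z)=\tfrac14\eps^2w(x_0+h)^2,\qquad \var Y^*\ge\E\var(Y^*\mid X_i^*)=\tfrac14\eps\, w(x_0+h)^2 .
\]
So $S_{T_i}^*\ge1-\eps$. On the other hand $\E\var(Y\mid Z)=O(\eps)$ and $\var Y\to w(x_1)^2/4>0$, so $S_{T_i}\to0$ as $\eps\to0$. This contradicts \eqref{eq:cons}.

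\emph{Step 2. Two non zero increments $w,w'$ are proportional in each of the following cases.}
\begin{itemize}
\item[(a)] They belong to edges with a common vertex $z$ and different directions $j,l$.
\item[(b)] There are a function $\Phi_0$ and points $z,z'$, differing in $n\ge2$ coordinates, such that $\Phi(z)=\Phi_0+w$, $\Phi(z')=\Phi_0+w'$, and $\Phi=\Phi_0$ at all other vertices of the cube $\prod_m\{z_m,z'_m\}$.
\end{itemize}
Let $X_i$ be a constant $x$, and evaluate $w$ and $w'$ at $x$. In case (a), start from $z$ and let the coordinates $j$ and $l$ move along the two edges independently, each with probability $\eps$. Up to terms of order $\eps^2$, the variance of $Y$ is $\eps(w^2+w'^2)$, and the numerators of $S_{T_j}$ and $S_{T_l}$ are $\eps w^2$ and $\eps w'^2$.

In case (b), choose two coordinates $j,l$ in which $z$ and $z'$ differ. Give the cube the product law with $\P(Z_j=z_j)=\P(Z_l=z'_l)=\eps$ and with the other coordinates uniform. Both $z$ and $z'$ have probability $\tau=2^{2-n}\eps(1-\eps)$. Then $\var Y=\tau(w^2+w'^2)+O(\tau^2)$, and the two numerators are $\tau((1-\eps)w^2+\eps w'^2)$ and $\tau(\eps w^2+(1-\eps)w'^2)$.

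In both cases, at every $x$ where $w^2+w'^2>0$,
\[
(S_{T_j},S_{T_l})\longrightarrow\frac{(w^2,\,w'^2)}{w^2+w'^2}\qquad\text{as }\eps\to0 .
\]
Constants $x^*\le x$ satisfy $x^*\preceq x$. By \eqref{eq:cons}, both limits are non increasing in $x$. Their sum is $1$, so both are constant. Hence $|w|$ and $|w'|$ are proportional, and so are $w$ and $w'$ by Step 1.

\emph{Step 3. Slices of dimension at most two.}
A \emph{slice} is a subset of $E$ obtained by fixing some coordinates, and its dimension is the number of free coordinates. Call it \emph{flat} if $\Phi$ maps it into an affine line.

Consider a slice of dimension two on which $\Phi$ depends on both coordinates, and view it as a table. A non constant row and a non constant column each contain an active edge starting at their common point. By (a), their images span one and the same line. So all non constant rows and columns span a single line. A constant row meets a non constant column, so it is mapped into this line too. The slice is therefore flat.

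Suppose that a slice of dimension one, with free coordinate $j$, is not flat. By the above, $\Phi$ depends only on $z_j$ on every slice of dimension two containing it. Changing the other coordinates one at a time and repeating this argument, we find that $\Phi$ depends only on $z_j$ on the whole of $E$. This is excluded. Hence all slices of dimension one are flat, and then so are all slices of dimension two.

\emph{Step 4. The set $E$ is flat.}
Otherwise, let $\Sigma$ be a non flat slice of minimal dimension $n\ge3$. Its \emph{facets}, obtained by fixing one more coordinate, are flat. Any two points of $\Sigma$ are joined by a path of edges, so $\Sigma$ contains active edges $e,e'$ whose images span non parallel lines $L,L'$. Choose a free coordinate $l$ that is the direction of neither edge. Fixing $l$ gives a facet $F\supset e$ and a facet $F'\supset e'$. They are mapped into $L$ and $L'$ respectively, so they are distinct.

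Let $\tilde e\subset F'$ be obtained from $e$ by changing the coordinate $l$. The set $e\cup\tilde e$ lies in a slice of dimension two, so $\Phi(\tilde e)\subset L\cap L'$. Thus $L$ and $L'$ meet at a single point $\Phi_0$, and $\Phi=\Phi_0$ on $\tilde e$. Likewise, $\Phi=\Phi_0$ on the copy $\tilde e'\subset F$ of $e'$.

Choose $z\in e$ and $z'\in e'$ with images different from $\Phi_0$, and let $\tilde z\in\tilde e$ and $\tilde z'\in\tilde e'$ be their copies. Then $w=\Phi(z)-\Phi_0$ and $w'=\Phi(z')-\Phi_0$ are the increments of $\{z,\tilde z\}$ and $\{z',\tilde z'\}$, and they are not proportional. Every facet through $z$ contains $e$ or $\{z,\tilde z\}$, so it is mapped into $L$. In the same way, every facet through $z'$ is mapped into $L'$. Since $\Phi(z)\notin L'$, the points $z$ and $z'$ differ in all $n$ free coordinates. Any other vertex of the cube $\prod_m\{z_m,z'_m\}$ shares a facet with $z$ and a facet with $z'$, so it is mapped to $\Phi_0$. This contradicts case (b) of Step 2.

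We conclude that $\Phi(z)=a+G(z)b$, where $b$ is a non zero increment. By Step 1 we may take $b\ge0$, and then $b>0$ because no $f(x,\cdot)$ is constant. Finally $G=(f(x,\cdot)-a(x))/b(x)$ is Borel and non constant.
\end{proof}

\begin{ex}
By Theorem \ref{th:rigid}, $f=e^{x_1}x_2+x_3$ is not consistent in $x_1$. Indeed, if $X_2$ and $X_3$ are centered with unit variance, then $S_{T_2}=\E e^{2X_1}/(1+\E e^{2X_1})$, which increases strictly when $X_1$ is shifted to the right. So the assertion on $S_{T_j}$, $j\neq i$, in \cite[Proposition 2.7]{CJMN}, which concerns sums of products over disjoint blocks, does not hold as stated there.
\end{ex}

\subsection{Necessary and sufficient conditions}
Let $f=a+bG$, with $a$, $b$ and $G$ as in the conclusion of Theorem \ref{th:rigid}. Here any $k\ge2$ is allowed. Let $\Gamma$ be the convex hull of $G(E)$. We put $u_c=a+cb$ and denote by $R_\nu^c$ the ratio \eqref{eq:R} for the pair $(u_c,b)$.

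\begin{theorem}\label{th:crit}
Let $f=a+bG$ be as above.
\begin{enumerate}
\item The model $f$ is consistent if and only if
\[
R_1^c(X^*)\le R_1^c(X)\ \text{ for } c\in G(E),\qquad R_2^c(X^*)\le R_2^c(X)\ \text{ for } c\in\Gamma,
\]
whenever $X^*\preceq X$ take at most three values each. In that case $X_i^*\preceq X_i$ also implies $S_i^*\le S_i$.
\item Suppose that $b$ is non decreasing, or that $(u_c,b)$ satisfies {\rm(M)} for all $c\in\Gamma$. Then $f$ is consistent if and only if $(u_c,b)$ satisfies {\rm(H)} for all $c\in\Gamma$. The ``only if'' part holds without either supposition.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G(Z)$ is almost surely constant, then $S_i=S_{T_i}=1$ and $S_{T_j}=0$ for $j\ne i$, whatever the law of $X_i$. Otherwise, Fubini's theorem shows that $G(Z)$, $a(X_i)$ and $b(X_i)$ are square integrable when $Y$ is, and similarly for $X_i^*$. Put $\bar c=\E G(Z)\in\Gamma$ and $\sigma^2=\var G(Z)>0$. We have
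\begin{align*}
\E\var(Y\mid Z)&=\int\var u_{G(z)}(X_i)\,d\P_Z(z), & \var\E(Y\mid Z)&=\sigma^2\|b(X_i)\|_1^2,\\
\var\E(Y\mid X_i)&=\var u_{\bar c}(X_i), & \E\var(Y\mid X_i)&=\sigma^2\|b(X_i)\|_2^2 .
\end{align*}
For $j\ne i$, we also have $\E\var(Y\mid X^{-j})=t_j\sigma^2\|b(X_i)\|_2^2$, where $t_j$ is the total index of $Z_j$ in $G(Z)$. Hence
\begin{equation}\label{eq:odds}
\frac{S_{T_i}}{1-S_{T_i}}=\frac1{\sigma^2}\int R_1^{G(z)}(X_i)\,d\P_Z(z),\qquad
\frac{S_i}{1-S_i}=\frac{R_2^{\bar c}(X_i)}{\sigma^2},\qquad S_{T_j}=t_j(1-S_i).
\end{equation}
Together with Proposition \ref{prop:three}, this proves the ``if'' part of (1) and the claim on $S_i$.

Conversely, let $f$ be consistent and let $X^*\preceq X$ be finitely supported. Then $R_\nu^c(X)$ and $R_\nu^c(X^*)$ are continuous in $c$. Since $E$ is connected by paths of edges and $G$ is not constant, every $c\in G(E)$ is the value of $G$ at one end of an active edge. Let $Z$ live on this edge, and let the mass of that end tend to $1$. The first formula in \eqref{eq:odds} gives $R_1^c(X^*)\le R_1^c(X)$. Similarly, every $c\in\Gamma$ lies between the values of $G$ at the two ends of an active edge, say of direction $j$. Let $Z$ charge both ends, with $\bar c$ equal or tending to $c$. Then $t_j=1$, and the last two formulas give $R_2^c(X^*)\le R_2^c(X)$.

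Assertion (2) follows from (1), Lemma \ref{lem:H}, and Propositions \ref{prop:three} and \ref{prop:two}.
\end{proof}

Call a function on an open interval \emph{admissible} if it is non decreasing and convex, or non increasing and concave. The next statement contains \cite[Theorem 2.3]{CJMN} and its converse.

\begin{cor}\label{cor:prod}
Let $\varphi$ be continuous and $G$ be non constant. Each of the models $\varphi(x)+G(z)$ and $K+e^{\varphi(x)}G(z)$ is consistent if and only if $\varphi$ is admissible.
\end{cor}

\begin{proof}
The quotient in (H) is $|\varphi(x+h)-\varphi(x)|$ for the first model and $|c|\,|e^{\varphi(x+h)-\varphi(x)}-1|$ for the second. In both cases, (H) for all $c\in\Gamma$ forces $\varphi$ to be monotone, by Lemma \ref{lem:H}. For monotone $\varphi$, condition (M) holds, and (H) says that $|\varphi(x+h)-\varphi(x)|$ is non decreasing in $x$ for each $h$. This means that $\varphi$ is admissible.
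\end{proof}

The supposition in Theorem \ref{th:crit}(2) cannot be removed. Take $u$ and $b$ from Example \ref{ex:three}, put $a=u$, and let $G$ have maximum $0$. The non decreasing functions $u$ and $-b$ both satisfy (H) with $b$, hence so does $u_c$ for $c\le0$. But $R_1^0$ is not monotone, so the model is not consistent.

When consistency is required in every input, the answer is explicit with no side condition.

\begin{theorem}\label{th:all}
Let $k\ge3$ and let $f$ be continuous on a product of $k$ open intervals. Assume that $f$ depends on every variable and is constant on no section $\{x_i=t\}$. Then $f$ is consistent in each of its variables if and only if
\[
f=K+\sum_{j=1}^k\varphi_j(x_j)\qquad\text{or}\qquad f=K\pm\exp\Big(\sum_{j=1}^k\varphi_j(x_j)\Big),
\]
where all the $\varphi_j$ are admissible.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:prod}, we only have to show that consistency in each variable forces one of the two forms, with continuous $\varphi_j$. We follow Keeney \cite{Keeney}. Fix a point $o$, subtract a constant so that $f(o)=0$, and put $g_i(x_i)=f(x_i,o^{-i})$. Theorem \ref{th:rigid} gives continuous functions $\beta_i>0$ such that
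\[
f(x)=g_i(x_i)+\beta_i(x_i)\,f(o_i,x^{-i})\qquad\text{for every } i .
\]
Iterating, we get $f=g_1+\beta_1g_2+\dots+\beta_1\cdots\beta_{k-1}g_k$. Letting only $x_i$ and $x_j$ differ from $o$, we also get $(\beta_i-1)g_j=(\beta_j-1)g_i$ for $i\neq j$. Some $g_j$ is non zero. If $g_i\equiv0$, it follows that $\beta_i\equiv1$, so $f$ does not depend on $x_i$. Hence every $g_i$ is non zero, and $\beta_i=1+\lambda g_i$ for a constant $\lambda$ that does not depend on $i$. If $\lambda=0$, then $f=\sum_jg_j$. Otherwise $1+\lambda f=\prod_j\beta_j$, by telescoping.
\end{proof}

\subsection{Extension to the excess wealth order}

\begin{theorem}\label{th:ew}
Let $f=a+bG$ be as in Theorem \ref{th:crit}, with $b$ non decreasing. Assume that $(u_c,b)$ satisfies {\rm(H)} and {\rm(C)} for all $c$ in a dense subset of $\Gamma$. If $X_i^*\pew X_i$, then \eqref{eq:cons} holds and $S_i^*\le S_i$. In particular, this applies to the following models, where $\varphi$ is non decreasing and convex:
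\begin{enumerate}
\item $\varphi(x)+G(z)$;
\item $K+e^{\varphi(x)}G(z)$;
\item $\psi(e^{\varphi(x)})+e^{\varphi(x)}G(z)$, with $G\ge0$ and $\psi$ non decreasing and convex on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, we may assume that $G(Z)$ is not almost surely constant. Proposition \ref{prop:ew} and continuity in $c$ give $R_\nu^c(X_i^*)\le R_\nu^c(X_i)$ for all $c\in\Gamma$. We conclude by \eqref{eq:odds}.

In cases (1) and (2), (H) was checked in Corollary \ref{cor:prod}, and (C) holds with an affine $\theta$ when $c\ne0$. In case (3), let $b=e^\varphi$, $c>0$ and $\psi_c(t)=\psi(t)+ct$. Then (C) holds with $\theta=\psi_c^{-1}$, and
\[
\frac{|u_c(x+h)-u_c(x)|}{b(x)}=\Big|\frac{b(x+h)}{b(x)}-1\Big|\int_0^1\psi_c'\big((1-t)b(x)+tb(x+h)\big)\,dt
\]
is a product of two non negative, non decreasing functions of $x$.
\end{proof}

\begin{remark}
Case (1) replaces the hypothesis on left end points in \cite[Theorem 2.1]{CJMN}, which comes from \cite[Theorem 4.2]{SSS}, by the weaker ordering of the means. Case (2) weakens both orders in \cite[Theorem 2.3]{CJMN}; Example \ref{ex:ew} shows that this is impossible for non increasing concave $\varphi$. When the left end points are finite and ordered, case (2) is close to what one obtains by combining \cite{SSS} with the scale-free counterpart of the excess wealth order studied in \cite{BPRS}, and we claim no novelty for that special case. Models of the shape (3) appear in \cite[Proposition 2.8]{CJMN}, where the inequality on $S_{T_i}$ is obtained from two additional moment inequalities between the laws. Here the additional conditions bear on the model only.
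\end{remark}

\begin{remark}
For $f=a+bG$, the inequalities $S_i^*\le S_i$ and $S_{T_i}^*\le S_{T_i}$ also order the Shapley effects. By \cite{Owen}, these divide the variance share of each Hoeffding component equally among its variables. Let $G_\alpha$, $\alpha\ne\varnothing$, be the components of $G(Z)$, and let $s_\alpha=\var G_\alpha/\sigma^2$. The components of $Y$ indexed by $\alpha$ and $\alpha\cup\{i\}$ are $\E b(X_i)\,G_\alpha$ and $(b(X_i)-\E b(X_i))G_\alpha$, with shares $(1-S_{T_i})s_\alpha$ and $(S_{T_i}-S_i)s_\alpha$. So the effect of an input $j\ne i$ is
\[
\sum_{\alpha\ni j}\frac{s_\alpha}{|\alpha|+1}\Big(\frac{1-S_{T_i}}{|\alpha|}+1-S_i\Big).
\]
It does not increase from $X_i^*$ to $X_i$. The effects sum to $1$, so that of input $i$ does not decrease.
\end{remark}

\subsection{The indices of the perturbed input in general models}
If only the indices of $X_i$ are of interest, Proposition \ref{prop:two} applies beyond the form \eqref{eq:form}.

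\begin{prop}\label{prop:own}
Let $f$ be non decreasing in $x$ and bounded on $J\times E$ for each compact $J\subset I$. Assume that each function $w_{z'z''}=|f(\cdot,z')-f(\cdot,z'')|$ that is not identically zero is positive and non decreasing, and that $(f(\cdot,z),w_{z'z''})$ then satisfies {\rm(H)} for every $z$. If $X_i^*\preceq X_i$, then $S_{T_i}^*\le S_{T_i}$ and $S_i^*\le S_i$.
\end{prop}

\begin{proof}
The differences $f(\cdot,z')-f(\cdot,z'')$ have constant sign. So
\[
\frac12\iint\|w_{z'z''}(X_i)\|_\nu^2\,d\P_Z(z')\,d\P_Z(z'')
\]
equals $\var\E(Y\mid Z)$ for $\nu=1$, and $\E\var(Y\mid X_i)$ for $\nu=2$. By Lemma \ref{lem:H} and Proposition \ref{prop:two}, for almost all $(z,z',z'')$,
\[
\var f(X_i^*,z)\,\|w_{z'z''}(X_i)\|_1^2\le\var f(X_i,z)\,\|w_{z'z''}(X_i^*)\|_1^2 .
\]
Integrating over the three variables gives $S_{T_i}^*(1-S_{T_i})\le S_{T_i}(1-S_{T_i}^*)$, which is the first claim. The function $u(x)=\E f(x,Z)$ is continuous. It satisfies (H) with each non zero $w_{z'z''}$, because all the $f(\cdot,z)$ do and all are non decreasing. The same argument with this $u$ and $\nu=2$ gives the second claim.
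\end{proof}

\begin{ex}
Let $f(x,z)=e^{3x}+e^{xz}$ on $(1,\infty)\times[0,1]$. For $z'<z''$, the function $w_{z'z''}(x)=\int_{z'}^{z''}xe^{xs}ds$ is positive and increasing, while $e^{-2x}w_{z'z''}(x)$ is non increasing. The function $e^{-2x}\partial_xf(x,z)$ is positive and increasing in $x$, so $e^{-2x}|f(x+h,z)-f(x,z)|$ is non decreasing. Proposition \ref{prop:own} therefore applies. With two inputs $S_{T_2}=1-S_1$, so $f$ is consistent in $x$. It is not of the form \eqref{eq:form}, since the functions $x\mapsto e^{xz}$ are linearly independent. Hence Theorem \ref{th:rigid} does need two inputs besides $x_i$.
\end{ex}

\section{Examples}\label{sec:ex}

\subsection{A model with a sharp threshold}
Let $f(x,z)=e^x+xG(z)$ on $I=(2,\infty)$, with $G$ non constant. This model is neither a sum nor a product, and $b(x)=x$ is not log-convex. We claim that it is consistent if and only if $|G|\le e^2$.

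The function $u_c(x)=e^x+cx$ is monotone on $I$ exactly when $c\ge-e^2$. In that case, for $h\neq0$, the quotient in (H) is $|h|(m_h(x)+c)/x$, where $m_h(x)=(e^{x+h}-e^x)/h>e^2$. Its derivative has the sign of $(x-1)m_h(x)-c$. The infimum of $(x-1)m_h(x)$ over $x,x+h\in I$ is $e^2$, so the claim follows from Theorem \ref{th:crit}(2). For $|c|<e^2$ the inverse of $u_c$ is concave. By Theorem \ref{th:ew}, the same threshold is valid for the order $\pew$.

\subsection{Value at Risk}
The Value at Risk studied in \cite[Section 3.1]{CJMN} is $S_0\exp(\mu T+\sigma\sqrt T\,q)-K$, where $q$ is a normal quantile. Let the drift $\mu^*$ be uniform on $[0,2m]$, and let $\mu$ be exponential with mean $m<1/(2T)$. Here $\delta(p)=m(-\log(1-p)-2p)$ changes sign and is not monotone. The two laws are thus comparable in neither of the orders required in \cite[Theorem 2.3]{CJMN}. However, their means are equal, and their excess wealth transforms satisfy $m(1-p)^2\le m(1-p)$. So $\mu^*\pew\mu$, and Theorem \ref{th:ew} gives $S_{T_\mu}^*\le S_{T_\mu}$ and $S_{T_\sigma}^*\ge S_{T_\sigma}$ for every law of $\sigma$ under which the indices exist.

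\subsection{Vasicek model}
With long-term level $x$, speed of reversion $\kappa>0$ and volatility $\sigma>0$, the price of a zero coupon bond of maturity $T$ is
\[
\exp\Big(-r_0B_\kappa(T)-x\,(T-B_\kappa(T))+\frac{\sigma^2}2\int_0^TB_\kappa(s)^2ds\Big),\qquad B_\kappa(s)=\frac{1-e^{-\kappa s}}\kappa .
\]
Three different speeds give three exponentials in $x$ with different rates, and these do not lie on an affine line. By Theorem \ref{th:rigid}, the price is not consistent in $x$ on any open box of parameters, however small. This agrees with \cite[Table 2]{CJMN}, where spreading the level raises the reported total index of the speed from $0.41$ to $0.48$.

\section{Concluding remarks}\label{sec:concl}
For non degenerate models with at least three inputs, Theorems \ref{th:rigid}, \ref{th:crit} and \ref{th:all} determine how far the conclusion \eqref{eq:cons} of \cite{CJMN} extends. For one input it holds well beyond sums and products, but only within the family $a+bG$. For all inputs at once it characterizes the admissible sums and products. In three situations our conditions are only sufficient: models with two inputs that are not of the form \eqref{eq:form}, the inequality on $S_{T_i}$ taken alone, and the order $\pew$. We do not know the exact class of models in these cases.

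\begin{thebibliography}{99}

\bibitem{ANSS}
A.~Arriaza, J.~Navarro, M.~A. Sordo, and A.~Su\'arez-Llorens.
A variance-based importance index for systems with dependent components.
arXiv:2409.18669.

\bibitem{BPRS}
F.~Belzunce, J.~F. Pinar, J.~M. Ruiz, and M.~A. Sordo.
Comparison of risks based on the expected proportional shortfall.
{\em Insurance: Mathematics and Economics}, 51:292--302, 2012.

\bibitem{BDDS}
C.~Butucea, J.-F. Delmas, A.~Dutfoy, and A.~Schoonaert.
The Csisz\'ar order for ranking the importance of input random variables.
arXiv:2611.25994, 2026.

\bibitem{CJMN}
A.~Cousin, A.~Janon, V.~Maume-Deschamps, and I.~Niang.
On the consistency of Sobol indices with respect to stochastic ordering of model parameters.
arXiv:1407.5565, 2014. Published in {\em ESAIM: Probability and Statistics}, 23:387--408, 2019.

\bibitem{HG}
J.~Hart and P.~Gremaud.
Robustness of the Sobol' indices to marginal distribution uncertainty.
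arXiv:1812.07042, 2018.

\bibitem{Keeney}
R.~L. Keeney.
Multiplicative utility functions.
{\em Operations Research}, 22:22--34, 1974.

\bibitem{Koz}
M.~Kozlova, J.~Helo, P.~T. Roy, J.~S. Yeomans, and A.~Saltelli.
Beyond global importance: a heterogeneity index for sensitivity analysis.
arXiv:2610.31008, 2026.

\bibitem{Owen}
A.~B. Owen.
Sobol' indices and Shapley value.
{\em SIAM/ASA Journal on Uncertainty Quantification}, 2:245--251, 2014.

\bibitem{SS}
M.~Shaked and J.~G. Shanthikumar.
{\em Stochastic Orders}.
Springer, 2007.

\bibitem{SSS}
M.~Shaked, M.~A. Sordo, and A.~Su\'arez-Llorens.
A class of location-independent variability orders, with applications.
{\em Journal of Applied Probability}, 47:407--425, 2010.

\bibitem{Sobol}
I.~M. Sobol.
Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates.
{\em Mathematics and Computers in Simulation}, 55:271--280, 2001.

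\bibitem{Winkler}
G.~Winkler.
Extreme points of moment sets.
{\em Mathematics of Operations Research}, 13:581--587, 1988.

\end{thebibliography}

\end{document}
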